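# Completeness of Matching Logic for Constructor Patterns over the Initial and Final Models of Finite Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucanu specified the initial algebra and the final coalgebra of a container functor by matching logic theories and proved them semantically adequate. Matching logic with fixpoints has no complete proof system, so adequacy does not tell us which true statements are derivable. We study this question for finite containers and *data formulas*. These are Boolean combinations of inclusions between patterns built from constructors, Boolean connectives, arbitrarily nested fixpoints, element variables, and set variables. The theory of the initial algebra derives every true data formula. The theory of the final coalgebra derives every true data formula in which inclusions other than memberships occur only positively, and it does so without its realisation axiom. The restriction cannot be dropped in general: for Moore machines with four inputs and two outputs, the true negated inclusions form a $\Pi^1_1$-hard set. The completeness proofs turn a non-standard model of the axioms into a counterexample made of real trees.

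## 1 Introduction

In matching logic (ML), a data type is given by axioms, and all reasoning about it is meant to take place in one fixed proof system [4, 5]. Lucanu [12] gives such axioms for the initial algebra $\mu F$ and the final coalgebra $\nu F$ of a container functor $F$. He proves that they determine these structures, and he derives induction, coinduction, and the bisimulation principle. He also points out that other semantic consequences of the axioms may be underivable, since no effective proof system is complete for ML with fixpoints [5, 6].

For a user of these theories, the question is whether these principles suffice for the statements one writes with constructors and fixpoints. We answer it for *finite* containers, which have finitely many shapes, each with finitely many positions. The statements considered are the *data formulas* of Definition 2.2. They express, for example, equations, regular and $\omega$-regular types, the subterm relation, and induction schemes with unknown predicates. They contain no nested element quantifiers and no images under destructors. We prove that:

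- the theory of $\mu F$ derives every data formula that is true of the finite trees (Theorem 4.1);
- the theory of $\nu F$, even without the axiom (Realisation), derives every true *local* data formula, i.e., one in which inclusions other than memberships occur only positively (Theorem 5.1);
- for $F\,X=\{0,1\}\times X^4$, no sound and effective proof system derives all the data formulas true in $\nu F$ (Theorem 6.1).

Several completeness theorems are close to ours. Maher [13] axiomatised the first-order theories of finite and of infinite trees, without fixpoints or set variables. Fixpoint-free data formulas are essentially set constraints, which are decidable over finite trees (see [3]). The calculus of Cheng and Kozen [7] for them is incomplete over the standard model once negative constraints are allowed. Kozen's calculus is complete for the modal $\mu$-calculus [17], and has recently been proved complete for its hybrid extension [19]. Those two results concern all Kripke structures. In $\nu F$, a set variable cannot separate bisimilar points, so more formulas are true, and a false formula may have no regular counterexample (Example 2.4). The corresponding automata have global equality and disequality constraints on infinite trees. Landwehr and Löding [11] introduced them and decided emptiness for equality constraints alone.

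We borrow several ideas. Passing through Henkin models follows [9]. Lemma 3.3 adapts the level-by-level counting of [1]. Cutting a tree at named elements comes from [16, 11]. Separating states with few trees from states with many is inspired by [2].

Section 2 defines data formulas, and Section 3 develops the tools for Henkin models. Sections 4 and 5 prove the two completeness theorems. Section 6 treats Moore machines.

## 2 Data Patterns in Matching Logic

We use the syntax, semantics, and proof system of ML from [4, 5]. Its fixpoint principles are the axiom $\varphi[\mu X.\varphi/X]\to\mu X.\varphi$ and the Knaster–Tarski rule.

Fix a finite container functor $F$. Then $\mu F$ is the set of finite trees over its shapes, and $\nu F$ is the set of finite and infinite trees. We write $\Gamma^\mu$ and $\Gamma^\nu$ for the theories of [12, Section 4], including the axioms that enumerate the shapes and positions.

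Both theories have an injective pairing and an injective constructor $\mathit{cons}\langle a,f\rangle$, where $f$ codes a function on the positions of $a$. In $\Gamma^\mu$, (No Junk) defines the sort $\mu F$ as a least fixpoint, and (Ext) and (Tab) say that each function into it has exactly one code. In $\Gamma^\nu$, (No Cojunk) defines the sort $\nu F$ as a greatest fixpoint, (Bisimilarity) identifies bisimilar elements, and (Realisation) provides an element for every tree. Let $\Gamma^\nu_-$ be $\Gamma^\nu$ without (Realisation).

**Definition 2.1.** Let $s$ be the sort $\mu F$ or $\nu F$. The *data patterns* are
$$\varphi::=x\mid X\mid\bot\mid\neg\varphi\mid\varphi\vee\varphi\mid a(\varphi_1,\dots,\varphi_r)\mid\mu X.\varphi ,$$
with the usual positivity condition. Negation is taken within $s$, and $X$ stands for $X\wedge\top_s$. For a shape $a$ with positions $b_1,\dots,b_r$,
$$a(\varphi_1,\dots,\varphi_r)\equiv\exists f.\ \mathit{cons}\langle a,f\rangle\wedge f\in(\top_s)^{B[a]}\wedge\bigwedge_i\exists y.\,(f\,b_i=y\wedge y\in\varphi_i).$$
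Conjunction and $\nu$ are the usual abbreviations.

**Definition 2.2.** A *data formula* is built by $\neg,\wedge,\vee$ from inclusions $\varphi\subseteq\psi$ between data patterns. Its element variables are universally quantified over $s$ at the outside, and its set variables remain free. An inclusion $x\subseteq\psi$ is a *membership*, written $x\in\psi$. The formula is *local* if every other inclusion lies under an even number of negations.

A data formula is *true* in $\mu F$ or $\nu F$ if it holds there for all values of its variables. By the adequacy and satisfiability theorems of [12], this is the same as being a semantic consequence of the corresponding theory. In particular, derivable formulas are true.

**Example 2.3.** For streams over $\{0,1\}$, the local formula
$$x\in\mu Y.\,0(x)\vee0(Y)\ \to\ x\in0(x)$$
is true: a stream that returns to itself after a block of zeros is its own tail. It fails in the Kripke structure consisting of a cycle of two zeros.

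**Example 2.4.** Again for streams, let
$$\psi\equiv\neg X\wedge\neg Y\wedge\nu Z.\,0(X\wedge\neg Y\wedge Z)\vee1(Y\wedge\neg X\wedge Z).$$
The variables must record the letter preceding each suffix. This is possible if all suffixes are distinct. It is impossible if two suffixes coincide, as the earliest such pair shows. So $\neg(x\in\psi)$ is false in $\nu F$, although it holds for every eventually periodic stream.

**Graphs.** A *graph* assigns to each vertex a *definition* $a(u_1,\dots,u_r)$, whose children $u_i$ are vertices. The *value* $\mathrm{val}(u)\in\nu F$ is the unfolding of $u$. The values are the unique solution of the definitions. Vertices may carry labels, which are not part of their values. We write $u.i$ for the $i$-th child and $u.\pi$ for the end of a finite path $\pi$.

**Results used.** A set of trees with labels from a finite set is *regular* if a nondeterministic parity automaton accepts it. A branch is accepting if the largest priority occurring infinitely often is even.

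- **(F1)** The regular sets are exactly those defined by data patterns whose free variables are set variables standing for the labels [8, 14].
- **(F2)** Every modal $\mu$-calculus formula consistent in Kozen's calculus has a Kripke model [17].
- **(F3)** In a parity game, the winning positions of the even player have *signatures* in a well-ordered set, with the following property [18]. For each priority $p$ there is a total preorder $\ge_p$, coarser than the well-order and coarser as $p$ grows. The even player has a winning strategy such that, if a play leads from $u$ to $u'$ with largest priority $p$ before $u'$, then $\mathrm{sig}(u)\ge_p\mathrm{sig}(u')$, strictly for odd $p$.

## 3 Henkin Models

### 3.1 From Underivability to a Model

A *Henkin model* $\mathcal H$ interprets all constructs except $\mu$ as usual. Its *definable* sets are the denotations of patterns with element parameters. The denotation of $\varphi[\psi/X]$ depends on $\psi$ only through the denotation of $\psi$, and $\mu X.\varphi$ denotes a fixpoint contained in every *definable* prefixpoint.

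**Lemma 3.1.** Let $\Gamma$ be one of the theories above. If $\Gamma\nvdash\Psi$, then $\Psi$ fails in a Henkin model of all the theorems of $\Gamma$.

*Proof.* Let $\theta$ have the form $\lfloor\cdot\rfloor$. Let $\sigma,\sigma'$ be substitutions with $\vdash\theta\to(\sigma X\leftrightarrow\sigma'X)$ for every set variable $X$. We show by induction on $\varphi$ that
$$\vdash\theta\to(\varphi\sigma\leftrightarrow\varphi\sigma').\tag{1}$$
For application, use framing and the derivable implication $\theta\wedge C[\psi]\to C[\theta\wedge\psi]$ for application contexts $C$. For $\mu Y.\varphi$, put $\psi=(\mu Y.\varphi)\sigma'$. Under $\theta$, the patterns $\theta\to\psi$ and $\psi$ are equivalent. The induction hypothesis and the prefixpoint axiom therefore give $\varphi\sigma[(\theta\to\psi)/Y]\to(\theta\to\psi)$. The Knaster–Tarski rule gives one direction of (1), and the other is symmetric. The remaining cases are first-order.

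By (1), equals can be substituted in all patterns. The same argument, with $\theta=(\varphi[\psi/X]\subseteq\psi)$, derives
$$\varphi[\psi/X]\subseteq\psi\ \to\ \mu X.\varphi\subseteq\psi.\tag{2}$$

Now take a first-order predicate $P_\varphi(y,\bar x)$ for each pattern $\varphi(\bar x)$, and read it as $y\in\varphi$. Under this reading, first-order proofs with equality become ML proofs. So the sentences whose readings are derivable from $\Gamma$ form a deductively closed theory that omits $\forall y.P_\Psi(y)$. Take a first-order model of this theory in which that sentence fails. The derivable membership laws [4, 5], together with (1) and (2), make it a Henkin model. ∎

Fix such an $\mathcal H$, and let $U$ be the denotation of $\top_s$. Each element of $U$ has a unique shape and children in $U$. Two elements with the same shape and children are equal, by (Ext) or (Bisimilarity). The words "finite" and "path" always have their real meaning, not their meaning inside $\mathcal H$.

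### 3.2 Copying an Element by a Real Tree

A *labelling* is a partition of $U$ into finitely many definable sets. It *records* a set if that set is a union of classes. The *profile* of an element or node consists of its label, its shape, and the labels of its children.

**Lemma 3.2.** Fix a labelling.

1. Data patterns that define the same regular set of labelled trees have the same denotation in $\mathcal H$. So it makes sense to say that an element of $U$ *has* a regular property.
2. Given $x\in U$ and finitely many regular properties, there is a labelled tree that agrees with $x$ on these properties, and each of whose subtrees agrees on them with some element of $U$.

*Proof.* We first show that a pattern $\varphi$ matched in $\mathcal H$ is matched by a labelled tree. Both in $\mathcal H$ and in trees,
$$a(\bar\varphi)=a\wedge\bigwedge_i[i]\varphi_i,\qquad\neg a(\bar\varphi)=\neg a\vee\bigvee_i[i]\neg\varphi_i,$$
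where $[i]$ is the box modality of the $i$-th child. So $\varphi$ becomes a modal formula in negation normal form without diamonds. Conjoin it with the formula saying that every reachable point has exactly one shape, exactly one label, and a successor for each position of its shape.

The conjunction holds at a point of $\mathcal H$, where Kozen's calculus is sound. By (F2), it has a Kripke model. Unfold this model, keeping one successor per position. Deleting successors preserves formulas without diamonds, so the resulting tree matches $\varphi$.

For (1), apply this to the symmetric difference of the two patterns. For (2), the property of agreeing with some element of $U$ is a Boolean combination of the given ones, and all elements have it. By coinduction, $x$ has the property that all its subtrees have it. Apply the first part to the conjunction of this property with agreement with $x$. ∎

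We call the tree in (2) a *copy* of $x$. We always include among the properties the profiles and, for each regular property recorded by the labels, the statement that it is recorded correctly. A copy need not give a valuation: equal subtrees in it may have different labels. The rest of the paper repairs this defect.

### 3.3 Replicating the Well-Founded Elements

For finite $D\subseteq U$, let $W(D)$ be the least definable set containing $D$ and every element whose children all lie in it. Let $Y(D)$ be the set of elements whose children lie in $W(D)$. A definable property holds on $Y(D)$ if it passes from the children outside $D$ to their parent.

Using pairs, let $\preceq_D$ be the least definable relation on $Y(D)$ such that $x\preceq_D y$ whenever each child of $x$ outside $D$ is $\preceq_D$ some child of $y$ outside $D$. Successive inductions on $x$ show that it is reflexive, transitive, and total, and that $x\prec_D y$ iff $x$ is $\preceq_D$ some child of $y$ outside $D$. Hence every non-empty definable subset has a least element. We say that $\preceq_D$ compares *heights over $D$*. These heights may be non-standard.

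**Lemma 3.3.** Fix a labelling in which each element of $D$ has a label of its own. There is a finite labelled graph, the *replica*, consisting of $D$ and some *inner* vertices, with definitions for the inner vertices and for $D\cap Y(D)$, such that:

1. each $e\in D\cap Y(D)$ has the same profile as in $\mathcal H$, and each inner vertex has the profile of an element of $W(D)\setminus D$;
2. every label of an element of $W(D)$ occurs;
3. no two vertices have the same definition, and no cycle consists of inner vertices.

*Proof.* Consider finite terms over the shapes, with the elements of $D$ as labelled constants of height $0$. A finite labelled set of terms other than these constants is *sound* if:

- it contains their proper subterms outside $D$, and none of these has the label of an element of $D$;
- each of its terms has the profile of an element of $Y(D)$.

Let $\mathbf u,\mathbf w$ be vectors of natural numbers indexed by labels. Call $(\mathbf u,\mathbf w)$ *attainable* if, for some $j$, a sound set of terms of height at most $j$ has, for each label $\lambda$, at least $\mathbf u(\lambda)$ terms of height below $j$ and at least $\mathbf w(\lambda)$ terms of height $j$. Attainable pairs are closed downwards. By Dickson's lemma, there are only finitely many minimal unattainable pairs.

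For $y\in Y(D)$, a finite set of elements $\preceq_D y$ determines a pair: $\mathbf u$ counts those lower than $y$, and $\mathbf w$ counts those as high as $y$. Let $P(y)$ say that all these pairs are attainable. It excludes finitely many finite configurations, so it is definable. We prove it by induction in $\mathcal H$.

If all children of $y$ lie in $D$, the elements in question are themselves terms of height $1$. Otherwise, let $y'$ be a highest child of $y$ outside $D$. Given a finite set of elements $\preceq_D y$, collect its members lower than $y$ and the children outside $D$ of its other members. By $P(y')$, there is a label-preserving injection $\iota$ of this collection into a sound set, sending the elements as high as $y'$ to terms of the maximal height $j$. Extend $\iota$ by the identity on $D$.

For each member $x=a(\bar x)$ as high as $y$, add the term $a(\iota\bar x)$ with the label of $x$. These terms have height $j+1$, so they are new. They are distinct, since elements are determined by their shapes and children. This proves $P(y)$.

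Finally, apply $P$ to the set consisting of $D\cap Y(D)$ and one element for each label occurring in $W(D)\setminus D$. For each $e\in D\cap Y(D)$, take a term with its label as its definition. Take as inner vertices the terms whose labels are not those of elements of $D$. ∎

If $K\subseteq D\subseteq W(K)$, then $W(D)=W(K)$. The *rank* of $x\in W(K)\setminus K$ is the number of $e\in D\setminus K$ with $e\preceq_K x$. Outside $K$, the rank never increases from parent to child, and it drops when the parent lies in $D$. So, if the labels record the rank, every cycle of the replica meets $K$.

## 4 Completeness for the Initial Algebra

Suppose that a formula fails in $\mathcal H$, and fix values of its element variables that witness this. The *colour* of $x\in U$ is the set of free element and set variables of the formula's body that $x$ matches.

**Theorem 4.1.** For a finite container, a data formula is derivable from $\Gamma^\mu$ iff it is true in $\mu F$.

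*Proof.* Let $\Psi$ be underivable, and let $\mathcal H$ be given by Lemma 3.1. By (No Junk), $U=W(\emptyset)$. By (Tab), the element $a(\bar x)$ exists for all $\bar x$ in $U$.

Take a parity automaton on coloured trees with a state for each pattern in $\Psi$. The *type* of a coloured tree is its root colour together with the set of states that accept it. It is computed from the root shape, the root colour, and the types of the children by a finite table. By Lemma 3.2, the elements of $U$ have types obeying the same table.

Let $D$ be the union of the finite type classes. It contains the values of the element variables. Label the elements by their types, giving each element of $D$ its own label. Every other label class is infinite.

Apply Lemma 3.3 with the rank over $\emptyset$ added to the labels, and then forget the rank. The replica is acyclic and has distinct definitions, so its vertices have distinct finite values. We obtain a labelled set of finite trees, closed under subtrees, in which every label occurs and each label of $D$ occurs once.

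Extend this labelling to all finite trees, by induction on height. Let $t=a(\bar t)$ be unlabelled. Choose elements $x_i$ with the labels of the $t_i$, and put $x=a(\bar x)$. If one of these label classes is infinite, we can arrange that $x\notin D$. Otherwise all $x_i$ lie in $D$, and again $x\notin D$, since $t$ would then be the value of the vertex $x$. Give $t$ the label of $x$.

The colours now define a valuation in $\mu F$. By induction, each tree has the type given by its label. So the same types occur in $\mu F$ as in $U$, every inclusion of $\Psi$ has the same truth value in both, and $\Psi$ is false in $\mu F$. ∎

## 5 Completeness for the Final Coalgebra

**Theorem 5.1.** For a finite container and a local data formula $\Psi$, the following are equivalent: $\Gamma^\nu_-\vdash\Psi$; $\Gamma^\nu\vdash\Psi$; $\Psi$ is true in $\nu F$.

Only one implication needs proof. Let $\Psi$ fail in a Henkin model $\mathcal H$ of $\Gamma^\nu_-$. We use (Bisimilarity) in the following form, where $I$ is finite.

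**(B)** Let $(E_i)_{i\in I}$ be definable sets. Suppose that any two distinct elements of one set have the same shape, and that their corresponding children are equal or lie in a common set. Then each $E_i$ has at most one element.

For each inclusion of $\Psi$ that is false in $\mathcal H$, name a witness by a new element variable. As $\Psi$ is local, it suffices to find a valuation in $\nu F$ that preserves the truth values of finitely many memberships. Let $N\subseteq U$ be the set of values of the element variables.

### 5.1 Cutting at Named Elements

Let $V$ be a set of labels. The *$V$-cut* of a labelled tree replaces each maximal proper subtree with root label $v\in V$ by a leaf $v$.

**Lemma 5.2.** For a regular set $L$, the $V$-cuts can be divided into finitely many regular *types* such that:

1. the type of a cut is determined by its root shape, its root label, and the types of its children;
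2. if all subtrees of $t$ with root label $v\in V$ have cuts of the same type $\tau_v$, then whether $t\in L$ depends only on $(\tau_v)_{v\in V}$ and the type of the cut of $t$.

*Proof.* Fix a parity automaton for $L$. An *exit* of a run on a cut is a triple $(p,v,q')$ such that the run reaches a leaf $v$ in state $q'$, with largest priority $p$ on the way. The type records, for each state $q$ and each set $R$ of triples, whether some run from $q$ has only accepting infinite branches and all its exits in $R$. Each leaf $v$ has a type of its own. This gives (1).

Consider the following finite parity game. At $(\tau,q)$, the even player chooses a set $R$ allowed by $\tau$. Her opponent chooses $(p,v,q')\in R$, and play moves to $(\tau_v,q')$ with priority $p$. An accepting run on $t$ gives her a winning strategy, and a winning strategy assembles runs on cuts into an accepting run on $t$. This gives (2). ∎

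Each $n\in N$ has its own colour, so we may speak of $N$-cuts. Apply Lemma 5.2 to the patterns of the memberships, and let $\tau_n$ be the type of $n$ in $\mathcal H$. Take a parity automaton $\mathcal A$ on coloured $N$-cuts, with state set $Q$, and with a state $q_n$ for each $n\in N$. The state $q_n$ accepts the cuts of type $\tau_n$ whose root has the colour of $n$, and in which element variables occur only at the root and at the leaves from $N$.

Say that a vertex of a coloured graph, or an element of $U$, is *accepted from $q$* if its $N$-cut is. For $n\in N$, we mean instead that the leaf $n$ is accepted. Let $U_q$ be the set of elements accepted from $q$.

**Goal.** It suffices to build a coloured graph containing $N$, in which distinct vertices have distinct values and the $N$-cut of each $n$ is accepted from $q_n$. The colours of the vertices reachable from $N$ then define a valuation in $\nu F$. By Lemma 5.2(2), each vertex $n$ matches the same patterns as a copy of the element $n$.

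### 5.2 Tame and Free Elements

A finite set $K\supseteq N$ is *closed* if the children of the elements of $K\setminus N$ lie in $W(K)$. An element is *tame* if it lies in $W(K)$ for some closed $K$. Any finitely many tame elements belong to one closed set. If the children of the elements of a finite set all lie in that set or are tame, then its elements are tame.

A state $q$ is *rich* if $U_q$ contains at least two tame elements. Let $K_0$ consist of two tame elements of $U_q$ for each rich $q$, and of the tame element of $U_q$, if there is one, for each other $q$. Let $m=|Q|\cdot(k+1)$, where $k$ is the number of priorities.

Let $K_1$ be the set of elements on cycles of length at most $m$ whose side children all lie in $K_0$. By (B), the shapes, directions, and side children determine such a cycle. So $K_1$ is finite, and its elements are tame.

Fix a closed set $K\supseteq K_0\cup K_1$, and put $W=W(K)$. The elements outside $W$ are *free*. Every free element has a free child. A state $q$ is *free* if $U_q$ contains a free element.

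**Free runs.** A *free transition* is a transition of $\mathcal A$ from a free state, with each child designated as inner or as a leaf. Inner children have free states, and there is at least one. A leaf has a state $q'$ with $K_0\cap U_{q'}\ne\emptyset$. A *free run* is a tree of free transitions whose infinite branches are accepting. To *fill* it is to choose, at each leaf of state $q'$, an element of $K_0\cap U_{q'}$.

Let the labels record the colours, $W$, and the sets $U_q$. A labelled tree *carries* a free run if its part above the first $W$-labelled nodes is the inner part of the run, and each leaf of state $q'$ falls on a node labelled $U_{q'}$. By taking a copy, we see that a free element lies in $U_q$ iff it carries a free run from $q$.

The *memory* of an inner node of a run is the pair $(p,q')$ formed by the largest priority above it and its state. At the root, $p$ has a special value. So there are at most $m$ memories. A run from $q$ *respects* a set $S$ of triples if $(q,p,q')\in S$ for the memory $(p,q')$ of every inner node other than the root. View $(q,p,q')$ as an edge from $q$ to $q'$ of priority $p$. Call $S$ *safe* if the largest priority on each of its cycles is even.

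**Lemma 5.3.** There is a safe $S$ such that, for every free state $q$, some element carries a free run from $q$ that respects $S$.

*Proof.* For each free state $q$, take a copy of a free element of $U_q$. Include all the properties "some subtree carries a free run from $q'$ that respects $S$". Consider the parity game, on all these copies together, in which the even player builds a carried free run. For each free $q$, choose a winning position with state $q$ and least signature $s_q$. Put
$$S=\{(q,p,q')\mid s_q\ge_p s_{q'},\text{ strictly if $p$ is odd}\}.$$
A cycle with odd largest priority $p$ would give $s_q>_p s_q$, so $S$ is safe. By (F3) and minimality, the runs from the chosen positions respect $S$. We may assume that the copies also preserve the property of carrying such a run. Each chosen subtree then shares it with an element of $U$. ∎

Fix this $S$. A map $\alpha:K_0\to\nu F$ is *faithful* if the following hold for all $c,c'\in K_0$ and all paths $\pi,\pi'$ of length at most $m+1$:

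- $c.\pi$ exists iff $\alpha(c).\pi$ does, and they have the same shape;
- $\alpha(c).\pi=\alpha(c').\pi'$ implies $c.\pi=c'.\pi'$.

A filled run has a *value* under $\alpha$, obtained by substituting $\alpha(c)$ for each leaf $c$ and forgetting states and colours.

**Lemma 5.4.** If $\alpha$ is faithful and $q$ is free, then the filled runs from $q$ that respect $S$ have at least two values.

*Proof.* Suppose that they have only one. Then none of these runs has a leaf with a rich state, as the two fillings would give different values. Subruns at nodes with the same memory can be exchanged. So all nodes with memory $\sigma$ in these runs have one value $z_\sigma$. Let $Z$ be the set of these values. It has at most $m$ members, and their children lie in $Z\cup\alpha(K_0)$.

For each memory $\sigma$ that occurs, let $R_\sigma$ be the definable set of elements carrying a run that may be placed at a node with memory $\sigma$. Let $x\in R_\sigma$. A copy of $x$ shows that $x$ has the shape of $z_\sigma$, and that each child $x.i$ is of one of two kinds:

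- it lies in some $R_{\sigma'}$ with $z_{\sigma'}=z_\sigma.i$;
- it lies in $W\cap U_{q'}$ for a state $q'$ that is not rich, and is therefore an element $c\in K_0$ with $\alpha(c)=z_\sigma.i$.

Call a tree $z$ *reached* if $z=\alpha(c).\pi$ for some $c\in K_0$ and some path whose earlier subtrees all lie in $Z$. A shortest such path has length at most $m$. Put $e_z=c.\pi$ for a shortest one. By faithfulness, $e_{\alpha(c)}=c$, and for reached $z\in Z$ the element $e_z$ has the shape of $z$ and children $e_{z.i}$.

For $z\in Z\cup\alpha(K_0)$, let $E_z$ be the union of the $R_\sigma$ with $z_\sigma=z$, together with $e_z$ if $z$ is reached. These sets satisfy the hypothesis of (B). So $R=\bigcup_\sigma R_\sigma$ has at most $m$ elements. It is non-empty by Lemma 5.3.

The children of elements of $R$ lie in $R\cup K_0$, so the elements of $R$ are tame. They are free, hence outside $K_0$. It follows that the state of $\sigma$ is rich whenever $R_\sigma\ne\emptyset$.

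If an element of $R$ had free children at two positions, we could turn one into a leaf and obtain a run with a rich leaf. So each has exactly one free child. Following these children gives a cycle in $R$ of length at most $m$, with side children in $K_0$. This cycle lies in $K_1\subseteq W$, a contradiction. ∎

### 5.3 Pumping a Loop

Elements of $\mathcal H$ may differ only at a non-standard depth, and their replicas may then have the same value. The next lemma creates differences at a real depth.

A *loop* $v$ of length $l\ge1$ is a path of $l$ nodes with shapes, ending in a gap, whose side children are vertices of a graph. We write $v[b]$ for the result of putting $b$ in the gap.

**Lemma 5.5.** Let a finite graph contain a cycle $h=v[h]$, entered only at $h$. Let the side children of $v$ and a vertex $b$ lie off the cycle, with $\mathrm{val}(b)\ne\mathrm{val}(h)$. Replace the cycle by the *chain* $h=v^M[b]$. For all large $M$:

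1. remaining vertices that had different values still have different values;
2. the value of $h$ differs from that of every other vertex of the new graph.

*Proof.* Old and new values agree to depth $Ml$. This gives (1). It also shows that the inequality $\mathrm{val}(b)\ne\mathrm{val}(v[b])$ persists.

Work with the new values. View $v$ as a word whose letters consist of a shape, a direction, and the values of the side children. Let $z_0,\dots,z_{Ml}$ be the values along the chain. Since $z_{Ml}$ is not the tree $v^\omega$, neither is $z_0$. Moreover, $z_i\ne z_j$ when $i<j$ and $i\equiv j\pmod l$: equality would make $z_i$ the corresponding shift of $v^\omega$.

Suppose that $y\ne h$ has the value $z_0$. Follow the directions of $v^M$ from $y$. This path has the values $z_0,\dots,z_{Ml}$, so it visits each vertex at most $l$ times. The number of vertices off the chain is independent of $M$. So, for large $M$, the path takes $l$ consecutive steps along the chain.

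The first such passage begins either at time $0$ at a position $j>0$, or at $h$ at a time $j>0$. In both cases $z_j=z_0$, and the word $v^\omega$ agrees with its shift by $j$ on $l$ letters, hence everywhere. Let $w$ consist of its first $j$ letters. Then $z_0=w[z_0]$, so $z_0=w^\omega=v^\omega$, a contradiction. ∎

### 5.4 A Finite Graph

**Proposition 5.6.** There is a finite coloured graph $G$, whose vertices are divided into *tame* ones, including $K$, and *free* ones, such that:

- **(G1)** tame vertices outside $N$ have tame children, and each $c\in K_0\cap U_q$ is accepted from $q$;
- **(G2)** each $n\in N$ has the state $q_n$, and each free vertex has a free state and a free child; these vertices follow transitions of $\mathcal A$, and their tame children are accepted from the required states;
- **(G3)** the values of the vertices in $K_0$ form a faithful map;
- **(G4)** there is no non-empty *merger*, i.e., no non-empty set of pairs of distinct tame vertices in which each pair has equal shapes, and corresponding children are tame and either equal or again a pair of the set.

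*Proof.* **Step 1: the top vertices.** We take a finite part of $\mathcal H$ unchanged. Each of its *top vertices* $u$ stands for an element $e(u)$. Some top vertices are *sites*; each site $h$ receives a loop $v_h$. Every other top vertex keeps the shape of its element and has top vertices as children.

First, for each free state $q$, add an auxiliary vertex $\xi_q$. Define it by a free transition from $q$, with inner children among the $\xi_{q'}$ and leaves filled from $K_0$.

Starting from each $n\in N$ in state $q_n$, choose a transition whose child states accept the children in $\mathcal H$, and repeat at each free child. This builds a tree of free top vertices below $n$. Stop each branch at the first vertex of depth greater than $m+1$ whose state lies on a cycle of free transitions. Such a vertex appears within $|Q|$ further steps. It is a *free site*, and its loop is that cycle, with side children among the $\xi_q$ and $K_0$.

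For the tame top vertices, apply Lemma 5.2 to the languages of the states of $\mathcal A$, with $V=K\setminus N$. From now on, "type" refers to these types. For each type occurring in $W\setminus K$, choose a *representative* of least height over $K$. Let $D_0$ consist of:

- $K$ and the representatives;
- the children in $W$ of the vertices just expanded;
- the elements of $W$ at distance at most $m+1$ from $K$.

Call $x\in W\setminus D_0$ *looping* if a non-empty path outside $K$ leads from $x$ to an element of the same type. Let $D$ be the least set containing $D_0$ and the children of each of its non-looping elements outside $N$. Every long path in $W\setminus D_0$ contains a looping element, so $D$ is finite.

The elements of $D$ are the tame top vertices, with $e(x)=x$. The looping ones are the *tame sites*. The loop of a tame site is a path witnessing that it is looping, with each side child outside $K$ replaced by the representative of its type. This loop preserves the type of the site, and its representatives are lower than the site.

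**Step 2: the tests.** For a set $J$ of sites, form a graph from the top vertices and the $\xi_q$. Turn the sites in $J$ into distinct new constants, and give every other site the cycle $h=v_h[h]$. Write $\mathrm{val}_J$ for its values, and $Z_J$ for the finite set of these values.

For $z\in Z_J$, define sets $T^J_z\subseteq U$ as the greatest solution of the following conditions:

- an element $x\in D$ lies in $T^J_z$ iff $\mathrm{val}_J(x)=z$;
- an element $x\notin D$ lies in $T^J_z$ iff $z$ is not a new constant, $x$ has the shape of $z$, and $x.i\in T^J_{z.i}$ for all $i$.

These are regular properties. Say that a site $h\notin J$ *passes the test $J$* if, for $z=\mathrm{val}_J(h)$, the element $e(h)$ has the shape of $z$ and $e(h).i\in T^J_{z.i}$ for all $i$.

**Step 3: what lies below the sites.** Let the labels record colours, types, ranks, the individual elements of $D$, and all the sets $W$, $U_q$, and $T^J_z$. Add the inner vertices of the replica over $D$. For each tame site $h$, give its definition in the replica to a new vertex $b_h$. At the other vertices of $D\cap Y(D)$, the replica agrees with Step 1.

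For a free site $h$, take a copy of $e(h)$ and an accepting run on its $N$-cut from the state of $h$. Whenever the root lacks a label $T^J_z$, a finite path in the copy witnesses the failure of that property. Choose a positive depth beyond these finitely many paths. Replace the first $W$-labelled nodes by replica vertices with the same labels. Replace the free nodes at the chosen depth by the vertices $\xi_q$ of their states. Call the root of the result $b_h$.

Extend $\mathrm{val}_J$ to the added vertices. For all $J$ and all $z\in Z_J$, we claim:

- **(a)** if $u$ is an inner vertex or lies in $D$, and $\mathrm{val}_J(u)=z$, then $u$ is labelled $T^J_z$;
- **(b)** if $h\notin J$ and $\mathrm{val}_J(b_h)=\mathrm{val}_J(h)$, then $h$ passes the test $J$.

Claim (a) holds on $D$ by definition. It follows for inner vertices by induction, because their profiles occur in $\mathcal H$. One more such step gives (b) for tame sites.

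If a free site fails the test, follow the retained witness path from $b_h$. If it ends at a free vertex, it exhibits a difference between the two values. Otherwise, it reaches a replica vertex lacking the required label, and (a) gives a difference. This proves (b).

**Step 4: pumping.** Start with a cycle at every site. While some unpumped site $h$ has $\mathrm{val}(b_h)\ne\mathrm{val}(h)$, use Lemma 5.5 to replace its cycle by a chain $v_h^M[b_h]$. Let $G$ be the resulting graph and $J$ the set of pumped sites. Each pumped site differs in value from every other vertex of $G$, except possibly vertices of chains added later.

Chains are entered only at their sites. So, on the vertices not added by pumping, equality of values in $G$ is a bisimulation even when the sites in $J$ are read as constants. It therefore implies equality under $\mathrm{val}_J$. By (b), every site outside $J$ passes the test $J$. For $z\in Z_J$, put
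$$E_z=T^J_z\cup\{e(u)\mid u\text{ is a top vertex and }\mathrm{val}_J(u)=z\}.$$
If $z$ is a new constant, then $E_z$ is a singleton. Otherwise, its elements have the shape of $z$ and their children lie in the sets $E_{z.i}$. By (B), each $E_z$ has at most one element. This has three consequences.

- **(i)** Top vertices with the same value stand for the same element.
- **(ii)** No inner vertex has the value of a vertex $x\in D$. Otherwise, by (a), its label would be that of an element of $T^J_z\setminus D$, where $z=\mathrm{val}_J(x)$.
- **(iii)** Every tame site $h$ is pumped. Otherwise, following the directions of $v_h$ from $e(h)$ would lead to a strictly lower element of the same set $E_z$.

**Step 5: verification.** The tame vertices are the *old* ones, namely $D$ and the inner vertices, and the *new* ones, namely those on the chain below a tame site $h$, including $b_h$. All other vertices are free.

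Paths of length at most $m+1$ from $K_0$ meet no site. So (i) gives (G3).

Every cycle of tame vertices meets $K$. The rank argument after Lemma 3.3 applies, because the representatives used in a chain are lower than its site. By induction, using Lemma 5.2(1) and the fact that loops preserve types, each old vertex outside $N$ has the type recorded by its label.

Now compare such a vertex with a copy of an element having the same label. Lemma 5.2(2) shows that the vertex is accepted from $q$ whenever it is labelled $U_q$. This gives (G1). With the choice of the transitions in Steps 1 and 3, it also gives (G2).

For (G4), consider a merger. Its pairs have equal values. A pair of old vertices would consist of inner vertices, by (i) and (ii). Their definitions differ, so they would have a pair of old children, and so on forever. This is impossible. Since the definitions in the replica are distinct, it follows that no pair consists of two vertices having only old children.

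Suppose that a new vertex $u$ is paired with an old vertex $y$. Choose $u$ on the earliest pumped chain for which this happens, and as low as possible on it. If $y$ is not a site, its children are old. Then either $u$ is the end of its chain, which we have just excluded, or the next vertex of the chain is paired with an old vertex, contrary to the choice of $u$. So $y$ is a site, and it was pumped before the chain of $u$.

Descend both chains. If their directions differ, or one ends first, an old vertex is paired with a vertex lower on the chain of $u$, or with a new vertex of the earlier chain. Both contradict the choice of $u$. If they end together, we get a pair having only old children.

So every pair consists of new vertices. The same descent then leads to a pair of chain ends, which is excluded. Hence the merger is empty. ∎

### 5.5 Separating the Free Vertices

*Proof of Theorem 5.1.* Let $G$ be as in Proposition 5.6. By (G3) and Lemma 5.4, each free state $q$ has two filled runs that respect $S$ and have different values. Choose $d\ge1$ such that, for every $q$, these values differ at a depth less than $d$. Cut the two runs at depth $d$. We obtain two finite *pieces* for $q$, whose inner nodes at depth $d$ are *open*.

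Keep the tame vertices of $G$. Below each $n\in N$, unfold the free vertices into a tree of depth $d$, and declare the free nodes at that depth open. A *completion* replaces each open node by one of the two pieces for its state, and continues forever.

In every completion, the $N$-cut of $n$ is accepted from $q_n$. Tame children are accepted by (G1) and (G2). A branch that stays among the free nodes eventually follows an infinite path of $S$, and $S$ is safe.

In every completion, the values of $K_0$ agree with their values in $G$ to depth $d$. So the two pieces at an open node give it different values, whatever choices are made elsewhere.

We claim that any finitely many choices can be extended so as to separate a given free node $u$ from a given vertex $y\ne u$. Exchanging the two if necessary, assume that $y$ is not below $u$ in the free tree. Every free node has a free child, so a path $\pi$ of free nodes leads from $u$ to an open node $\ell$. If $y.\pi$ does not exist, the values already differ. Otherwise, $y'=y.\pi$ is neither $\ell$ nor below it, because the path from $y$ can enter the free subtree of $u$ only through $u$, after at least one step.

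Fix all choices outside the subtree of $\ell$. If a completion has $\mathrm{val}(u)=\mathrm{val}(y)$, then $\mathrm{val}(\ell)=\mathrm{val}(y')$. Its values outside that subtree then solve the system in which the edge to $\ell$ is redirected to $y'$. This system has a unique solution. So all such completions give $\ell$ the same value, and one of the two pieces at $\ell$ must lead to a completion with $\mathrm{val}(u)\ne\mathrm{val}(y)$. This difference appears at a finite depth and depends on finitely many choices. The claim follows.

Now alternate between treating all existing pairs and expanding all open nodes. In the limit, each free node differs in value from every other vertex. The remaining pairs of distinct vertices with equal values form a merger of $G$, which is empty by (G4). This achieves the goal of Section 5.1, so $\Psi$ is false in $\nu F$. ∎

## 6 Case Study: Moore Machines

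Theorem 5.1 applies to Moore machines with finite sets of inputs and outputs. They also show that locality cannot be dropped. Set constraints over regular trees are known to be undecidable [15], but undecidability alone would not exclude a complete proof system.

**Theorem 6.1.** Let $F\,X=\{0,1\}\times X^4$. The set of data formulas $\neg(\varphi\subseteq\psi)$ true in $\nu F$ is $\Pi^1_1$-hard. Hence no sound proof system with recursively enumerable theorems derives them all.

*Proof.* Call the positions $\mathsf e,\mathsf w,\mathsf n,\mathsf s$, and view them as the unit steps of $\mathbb Z^2$. Let $z$ be the tree whose node $\pi$ has shape $1$ iff the steps of $\pi$ sum to $0$. Its subtrees correspond bijectively to $\mathbb Z^2$.

For each $\pi\in\Pi=\{\mathsf{ew},\mathsf{we},\mathsf{ns},\mathsf{sn},\mathsf{enws}\}$, take set variables $X_\pi,Y_\pi$. By (F1), a data pattern $\varphi$ says of a tree $t$ that:

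- for every subtree $u$ and every $\pi\in\Pi$, the trees $u$ and $u.\pi$ agree on $X_\pi$ and $Y_\pi$;
- $t$ has shape $1$, and $t.\pi$ has shape $0$ for all non-empty $\pi\in(\mathsf e^*\cup\mathsf w^*)(\mathsf n^*\cup\mathsf s^*)$.

The tree $z$ matches $\varphi$ under every valuation.

For some valuation, it is the only match. Fix $\pi\in\Pi$, and join each $u\in\nu F$ to $u.\pi$ when they differ. Every finite subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. By induction and compactness, the graph is three-colourable. Encode a proper colouring by $X_\pi,Y_\pi$. The first condition now forces $u.\pi=u$ for all subtrees $u$ and all $\pi\in\Pi$. So $\mathbb Z^2$ acts on the subtrees of $t$, and the second condition gives $t=z$.

It is $\Sigma^1_1$-complete to decide whether a finite set $T$ of tiles can tile $\mathbb N^2$ with a designated tile occurring infinitely often in the first row [10]. Take a new set variable for each tile. Let $\psi_T$ say that each subtree at a path in $\mathsf e^*\mathsf n^*$ has exactly one tile, that this tile fits those of its $\mathsf e$- and $\mathsf n$-children, and that the designated tile occurs infinitely often along $\mathsf e^*$.

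Then $\varphi\subseteq\psi_T$ holds under some valuation iff $z$ matches $\psi_T$ under some valuation. This happens iff $T$ has such a tiling. So $\neg(\varphi\subseteq\psi_T)$ is true iff it has none. ∎

## 7 Conclusion

For finite containers, the axioms of [12] and the existing ML proof system leave no gap between truth and derivability for data formulas over $\mu F$, or for local data formulas over $\nu F$. The axiom (Realisation) is needed for semantic adequacy, but it yields no new local theorem. When inclusions are allowed as hypotheses, the two theories behave differently: the theory of the initial algebra remains complete, while that of the final coalgebra may have no complete effective extension.

The following questions remain open here:

- how long the derivations must be, as our proofs give no explicit bound;
- whether completeness extends to parameter sorts and to infinite sets of positions;
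- whether locality can be dropped when every shape has at most one position, as for streams and colists.
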